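\documentclass[onecolumn,amsmath,amssymb,aps,notitlepage]{revtex4-1}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vev}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Locating the glass transition of random RNA at small stem fugacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study RNA secondary structures in the coarse-grained model where each stem is an arc with an independent, identically distributed weight $W$. The molten and glassy phases are distinguished by the free energy needed to pinch the chain. We prove that the chain is molten if $\E W^q/\E W$ is small for some $q>4/3$, and glassy if $\E W\le1$ and this ratio is large for some $1<q<4/3$. This locates the transition exactly in the limit of small stem fugacity $e^\mu$. It lies at $\E w^{4/3}=1$ for stems built from independent bounded stacking factors $w$, at temperature $4/3$ for exponential energies of mean one, and at variance $6|\mu|/7$ for Gaussian energies. The proof combines the Chebyshev integral for island diagrams with an induction on the length of the chain.
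\end{abstract}

\maketitle

%===================
\section{Introduction}
%===================

An RNA strand folds by pairing with itself. The base pairs stack into stems, and a collection of stems without crossings is a secondary structure. If the weight of a stem does not depend on its position, the partition function of a chain of length $n$ is an exponential times $n^{-3/2}$ \cite{dG}. This power characterizes the molten phase.

Choi, Rim and Um \cite{CRU} counted secondary structures through their islands, the runs of paired nucleotides, by integrating products of Chebyshev polynomials. They matched the observed length of stems with a fugacity per stem, which they interpreted as an average stacking energy. As they point out, the actual stacking energy varies with the nucleotides. One would like to know when an ensemble with a single averaged weight describes a heterogeneous molecule.

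This is the question of the RNA glass transition. Bundschuh and Hwa \cite{BH1,BH2} argued from a two-replica calculation that weak disorder preserves the molten phase. They also argued that rare long stems destroy it at low temperature. The two arguments leave a gap. The transition has since been studied by field theory \cite{LW,DW}, and its position has been estimated numerically \cite{HT,MG}.

In this paper we close the gap in the limit of small fugacity. We use the independent-energy model of \cite{BH1,BH2}, read as in \cite{HT} as a description on the scale of a stem. A {\it structure} on the sites $1,\dots,n$ is a set of non-crossing arcs with distinct endpoints. Arcs between neighboring sites are allowed. Each possible arc $e$ stands for a stem and has a weight $W_e$. The weights are independent copies of a variable $W\ge0$, with $0<\E W^a<\infty$ for some $a>0$. Put
\be
Z_n=\sum_{\text{structures }\sigma}\ \prod_{e\in\sigma}W_e,\qquad F(n)=\E\log Z_n,\qquad f=\lim_{n\to\infty}\frac{F(n)}n .
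\ee
The limit exists by superadditivity. The order parameter of \cite{BH1,HT} is the {\it pinching free energy}, which we average over the lengths of the two parts:
\be
\Delta_N=\frac1{N^2}\sum_{N<n,n'\le2N}\big[F(n+n')-F(n)-F(n')\big].
\ee
We call the model {\it molten} if $F(n)=fn-\frac32\log n+O(1)$, which implies $\Delta_N=\frac32\log N+O(1)$. We call it {\it glassy} if $\liminf\Delta_N/\log N>3/2$.

\begin{theorem}\label{th:molten}
For every $q>4/3$ there are $y_0>0$ and $C$, depending only on $q$, such that $\E W^q\le y_0\,\E W<\infty$ implies
\[
\Big|F(n)-fn+\tfrac32\log\big(1+n\sqrt{\E W}\,\big)\Big|\le C\qquad\text{for all }n\ge1 .
\]
In particular the model is molten.
\end{theorem}

\begin{theorem}\label{th:glass}
Let $0<a\le1$ and $a<q<4/3$. There is $y_1$, depending only on $a$ and $q$, such that the model is glassy if $\E W^a\le1$ and $\E W^q\ge y_1\E W^a$. It is also glassy if $\E W^a<\infty$ and $\E W^q=\infty$.
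\end{theorem}

Theorem \ref{th:glass} develops the rare-stem argument of \cite{BH1}, which follows \cite{TC}. The exponent $4/3$ is implicit in that argument: a stem of weight $n^{3/2}$ pays for a pinch, and there are $n^2$ places to look for one. The main point is Theorem \ref{th:molten}, which shows that this obstruction gives the exact exponent. It allows weights that are usually zero or have infinite variance. Lacoin and Sohier \cite{LS} proved a moment criterion of a similar kind for pinning models. In our setting disorder changes the bulk free energy even in the molten phase, so $Z_n$ has to be compared with a random normalization instead of its mean.

Section \ref{sec:theory} contains the proofs. In section \ref{sec:app} we compute the transition point of three ensembles and express it in terms of the mean stem length. Section \ref{sec:pe} lists what remains open, and section \ref{sec:con} concludes.

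%===================
\section{Theory}\label{sec:theory}
%===================

\subsection{Matrix model description}

Write $m=\E W$, $u=\sqrt m$ and $\eta_e=W_e-m$. For any length $n$ put $\bar n=1+un$. Norms $\|\cdot\|_r$ refer to the random weights. The letter $I$ denotes an interval of $n$ sites, and $Z_I$ its partition function.

The Chebyshev polynomials of the second kind,
\be
U_k=\frac{\sin(k+1)\theta}{\sin\theta}=\sum_{h\in\{-k,-k+2,\dots,k\}}e^{ih\theta},
\ee
are orthonormal for $d\nu=\frac2\pi\sin^2\theta\,d\theta$ on $[0,\pi]$. This is the planar distribution of an eigenvalue $2\cos\theta$ in the Gaussian matrix model. They obey $U_kU_{k'}=\sum_{j=0}^{\min(k,k')}U_{k+k'-2j}$. Thus $\int\prod_jU_{k_j}d\nu$, the number of island diagrams of \cite{CRU}, is a non-negative integer. It is positive when $\sum k_j$ is even and no $k_j$ exceeds the sum of the others.

A {\it leg} is a marked unpaired site that no arc encloses. Let $Z_I^{(k)}$ be the total weight of the structures on $I$ with $k$ legs, each leg having weight $u$. Define
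\be
R_I(\theta)=\sum_kZ^{(k)}_IU_k,\qquad G_I=R_I(0),\qquad\rho_I(\theta)=R_I(\theta)/G_I .
\ee
Then $Z_I=\int R_I\,d\nu$, and $G_I$ will be our normalization. Choose $k$ with probability $(k+1)Z_I^{(k)}/G_I$, and then $h$ uniformly in $\{-k,-k+2,\dots,k\}$. Writing $\vev{\cdot}_I$ for this average, we have $\rho_I(\theta)=\vev{e^{ih\theta}}_I\in[-1,1]$.

Unmarking a leg gives $(k+1)Z_I^{(k+1)}\le unZ_I^{(k)}$. The probability of $k+1$ is therefore at most $2un/(k+1)$ times that of $k$. So, for all weights,
\be\label{poisson}
k\text{ is stochastically dominated by Poisson}(2un),\qquad1\le G_I/Z_I\le e^{2un}.
\ee

A {\it cut} is a bond between neighboring sites. A set of cuts divides $I$ into {\it blocks} $I_j$, and a {\it cross arc} is an arc joining different blocks. We have
\be\label{factor}
R_I=\prod_jR_{I_j}\qquad\text{if all cross arcs have weight }m .
\ee
It suffices to check this for two blocks. Opening $j$ cross arcs produces $j$ innermost legs on each side, and $m^j=u^{2j}$. The sum over $j$ is then the product rule for $U_kU_{k'}$.

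In particular $R_I=(1+2u\cos\theta)^n$ for constant weights. For $a\le1$, $Z_n^a$ is at most the partition function with weights $W_e^a$. Jensen's inequality now gives
\be\label{fbound}
f\le2a^{-1}\sqrt{\E W^a}.
\ee

\subsection{Expansion in the cross arcs}

Fix a set of cuts and put $\Gamma=\prod_jG_{I_j}$. The function $R_I$ is affine in each weight, and we expand it in the monomials $\eta^S=\prod_{e\in S}\eta_e$ of the cross arcs. Only sets $S$ that are themselves structures contribute.

Such a set divides the remaining sites into {\it faces}. There is one inner face directly below each $e\in S$, and one outer face. The cuts and the endpoints of $S$ divide the faces into intervals $J$, called {\it pieces}. Two pieces of one block are separated by an arc of $S$ that leaves the block, so they belong to different faces. Hence all arcs between different pieces of a face are cross arcs, and \eqref{factor} applies in each face. We obtain
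\be\label{expansion}
\frac{R_I(\theta)}\Gamma=\sum_S\eta^Sc_S\prod_{J\text{ outer}}\rho_J(\theta),\qquad c_S=B_S\prod_{e\in S}x_e,
\ee
where
\be
B_S=\frac1\Gamma\prod_JG_J,\qquad x_e=\int\prod_{J\text{ in the face of }e}\rho_J\,d\nu\ \in[0,1].
\ee
Setting $\theta=0$, or integrating over $\theta$, gives
\be
G_I/\Gamma=\sum_Sc_S\eta^S,\qquad Z_I/\Gamma=\sum_Sz_S\eta^S,\qquad c_\emptyset=1,\quad0\le z_S\le c_S .
\ee
All coefficients depend only on the weights inside the blocks.

\subsection{Two moment inequalities}

Until the end of section \ref{sec:free} we assume the hypothesis of Theorem \ref{th:molten}. By Jensen's inequality for the size-biased law of $W$, the quantity $(\E W^r/m)^{1/(r-1)}$ is non-decreasing in $r>1$. We may therefore assume $q\le3/2$. Fix
\[
p=(q+4/3)/2,\qquad\alpha=3p/4>1 .
\]
The letters $C,c$ denote positive constants depending only on $q$. Since $m^{q-1}\le y_0$, we may assume $u\le1/8$.

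Let $P=\sum_Sb_S\eta^S$ have deterministic coefficients. We show that there is $\ve=\ve(q,y_0)$, tending to zero with $y_0$, such that
\be\label{pos}
\E|P|^p\le\sum_S(\ve m)^{|S|}|b_S|^p .
\ee
If moreover $P>0$ and $0\le\partial P/\partial W_e\le P$ for all non-negative weights, then
\be\label{neg}
\E\,(b_\emptyset/P)^6\le\sum_S(\ve m)^{|S|}|b_S/b_\emptyset|^p .
\ee
Both $G_I$ and $Z_I$ satisfy this condition, since an arc can always be deleted.

The first inequality is of von Bahr--Esseen type \cite{vBE}. From $|s+t|^p\le|s|^p+p|s|^{p-1}{\rm sgn}(s)\,t+2|t|^p$ we get $\E|s+t\eta|^p\le|s|^p+2|t|^p\E|\eta|^p$. Apply this to one variable at a time. It gives \eqref{pos} whenever $\ve m\ge2\E|\eta|^p$, and $\E|\eta|^p\le2\E W^p\le2my_0^{(p-1)/(q-1)}$.

For the second we adapt the tensorization argument of reverse hypercontractivity \cite{Bo,MOS}. For $v\ge-1/2$ we have $(1+v)^{-6}\le1-6v+C|v|^q$. Hence
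\[
\log\|1+z\eta\|_{-6}\ge-C_1y_0mz^q\qquad(0\le z\le1).
\]
Let $\lambda=18/19$ and $\phi(v)=1+\lambda v-(1+v)^\lambda$. This function is non-negative, and increasing for $v\ge0$. Let $X$ take values in $\{0\}\cup[1,\infty)$, with $\Prob(X\ge t)=C_1y_0mt^{-q}/\phi(1/2)$ for $t\ge1$. For small $y_0$ we have $\E X\le m$. Put $\eta'=X-\E X$, so that $W'=m+\eta'\ge0$. Since $X\ge1/z$ implies $z\eta'\ge1/2$,
\[
\log\|1+z\eta'\|_\lambda\le-\E\phi(z\eta')\le-C_1y_0mz^q\le\log\|1+z\eta\|_{-6}.
\]

As a function of one weight, $P$ is a positive multiple of $1+z\eta$ with $z\in[0,1]$. In $\|P\|_{-6}$, replace the innermost norm by the $\lambda$-norm over a copy of $W'$. Then move that norm outside the remaining $(-6)$-norms by the reverse Minkowski inequality. Neither operation increases the value. Repeating them gives $\|P\|_{-6}\ge\|P'\|_\lambda$, where $P'=\sum b_S\eta'^S$.

Normalize $b_\emptyset=\E P'=1$. H\"older's inequality gives $\E P'^\lambda\ge(\E P'^p)^{-(1-\lambda)/(p-1)}$, and so
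\[
\E P^{-6}\le(\E P'^p)^{1/(3(p-1))}\le\E P'^p .
\]
Finally $\E|\eta'|^p\le Cy_0m$, because $p<q$. After enlarging $\ve$, the proof of \eqref{pos} applies to $P'$ and yields \eqref{neg}.

We use both inequalities conditionally on the weights inside the blocks. We shall require $\ve$ to be small finitely many times, always independently of $n$.

\subsection{Sum over the diagrams}

We prove the following two bounds by induction on $n$:
\begin{align}
\E(\Gamma/G_I)^6&\le2^K&&\text{for every set of $K$ cuts},\label{H1}\\
\|\rho_I(\theta)\|_2&\le(1+x/16)^{-4/5}&&\text{for }0\le\theta\le\pi,\text{ where }x=un\theta^2 .\label{H2}
\end{align}
Assume them for all shorter intervals. The induction is completed in section \ref{sec:legs}.

Take $K\ge1$ cuts. The endpoints of $S$ are isolated by at most $4|S|$ further cuts, and a single site has $G\ge1$. Applying \eqref{H1} in the independent blocks gives $\E B_S^6\le16^{|S|}$. The pieces are independent, and $\frac16+\frac12\le\frac1p$. By H\"older's inequality,
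\be\label{holder}
\Big\|c_S\prod_{J\text{ outer}}\rho_J\Big\|_p\le2^{|S|}\prod_{e\in S}\|x_e\|_2\prod_{J\text{ outer}}\|\rho_J\|_2 .
\ee

We attach two lengths $l_e,l'_e$ to each $e\in S$. If $e$ encloses other arcs of $S$, they count the sites between each end of $e$ and the nearest enclosed endpoint of $S$. Otherwise $e$ is a {\it leaf}, and they count the sites between each end of $e$ and the leftmost cut below $e$. Let $d_e$ be the number of sites in the face of $e$.

Since $(1+s)(1+t)\ge1+s+t$, the bound \eqref{H2} extends to a product of pieces, with their total length. We integrate it against $d\nu\le\theta^2d\theta$. Using Cauchy--Schwarz for the first estimate, we find
\be\label{face}
\|x_e\|_2\le C(\bar l_e\bar l'_e)^{-3/4},\qquad\|x_e\|_2\le C\bar d_e^{\,-4/5}.
\ee
A weighted geometric mean gives $\|x_e\|_2^p\le C(\bar l_e\bar l_e')^{-\alpha'}\bar d_e^{\,-\kappa_0}$, with $\alpha'=(1+\alpha)/2$ and some $\kappa_0=\kappa_0(q)\in(0,1)$. The assumption $p>4/3$ makes $\alpha'>1$, so that
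\[
m\sum_{l,l'\ge0}(\bar l\,\bar l')^{-\alpha'}\le C .
\]

The nesting of the arcs of $S$ is a plane forest, and there are at most $4^j$ plane forests with $j$ nodes. If the forest has $i$ leaves, their cuts can be chosen in at most $\binom Ki$ ways. These data and the lengths $l_e,l'_e$ determine $S$. With $d_S=\max_ed_e$ and $d_\emptyset=0$, we conclude that
\be\label{tree}
\sum_S\ve^{-|S|/2}\,\bar d_S^{\,\kappa_0}\,(\ve m)^{|S|}\,\E c_S^p\le1+\sum_{i\ge1}\binom Ki\sum_{j\ge i}(C\sqrt\ve)^j\le(1+C'\sqrt\ve)^K\le2^K .
\ee
By \eqref{neg}, this proves \eqref{H1} at length $n$, in the stronger form
\be\label{H1s}
\E(\Gamma/G_I)^6\le(1+C\sqrt\ve)^K .
\ee

Next let $un\ge1$, and cut $I$ only at its midpoint, into halves of lengths $n_1,n_2\ge n/3$. Now $S$ is a chain of $j$ nested arcs. From \eqref{pos}, \eqref{holder}, \eqref{face} and $4p/5\ge\alpha$,
\[
\E|R_I(\theta)/\Gamma|^p\le\sum_{j\ge0}(C\ve)^j\,\Sigma_j(n_1)\Sigma_j(n_2),\qquad
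\Sigma_j(n')=\sum_{l_0+\dots+l_j=n'-j}\Big(1+\frac{ul_0\theta^2}{16}\Big)^{-\alpha}\prod_{i=1}^ju\,\bar l_i^{\,-\alpha}.
\]
In each term some $l_i+1$ is at least $n/(3j+3)$. We bound that factor by its maximum and sum freely over the other lengths. For $i=0$ this gives $C^{j+1}x^{-\alpha}$. For $i\ge1$ it gives $C^{j+1}(un)^{-\alpha}\theta^{-2}$, which obeys a bound of the same form. Therefore
\be\label{mid}
\|R_I(\theta)/\Gamma\|_p\le Cx^{-3/2},\qquad\sum_S(\ve m)^{|S|}\E z_S^p\le C\bar n^{-3p/2}.
\ee
For the second bound, apply \eqref{face} to the outer face as well. This leads to the same sums with $\theta=1$.

By \eqref{H1} and H\"older's inequality, $\|\rho_I\|_{12/11}\le Cx^{-3/2}$. Since $|\rho_I|\le1$, it follows that $\E\rho_I^2\le Cx^{-18/11}$. As $18/11>8/5$, this proves \eqref{H2} for $x\ge x_0$, where $x_0=x_0(q)\ge\pi^2$.

\subsection{Removing a cut}

For bounded $x$ we need to know that \eqref{factor} nearly holds for $\rho$ with the true weights. Let $I$ be the concatenation of $I_1$ and $I_2$. We show that, for some $\kappa=\kappa(q)\in(0,1)$,
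\be\label{local}
\|\rho_I(\theta)-\rho_{I_1}(\theta)\rho_{I_2}(\theta)\|_1\le C\theta^\kappa\qquad\text{if }u|I_1|,\,u|I_2|\ge1/\theta .
\ee

We may assume that $\theta$ is small. Put $l=\lceil\theta^{-1/2}/u\rceil$. Cut at the junction and at $K$ further {\it side cuts} on each side, with spacing $l$. The number $K=O(\log(1/\theta))$ is fixed below, so the cuts fit inside $I$. Call the region between the extreme cuts the {\it window}. In this subsection $A\ge2$ denotes absolute constants.

Let $P(\theta)$ be the sum \eqref{expansion} with $\rho_J$ replaced by $1$ for the outer pieces in the window. Let $P'(\theta)$ be the same sum, restricted to sets $S$ that do not cover the junction. Then $P(0)=G_I/\Gamma$ and $P'(0)=G_{I_1}G_{I_2}/\Gamma$. At most $2K$ factors are replaced in each term, and each has $1-\rho_J\le C\theta^2\bar l^2\le C\theta$ by \eqref{poisson}. So \eqref{pos} and \eqref{tree} give
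\be\label{replace}
\|P(\theta)-R_I/\Gamma\|_p+\|P'(\theta)-R_{I_1}R_{I_2}/\Gamma\|_p\le CA^K\theta .
\ee

Let $P_V$ and $P'_V$ collect the terms in which the set of covered side cuts is exactly $V$. Consider
\be\label{swap}
P(\theta)P'(0)-P'(\theta)P(0)=\sum_{V,V'}\big[P_V(\theta)P'_{V'}(0)-P'_V(\theta)P_{V'}(0)\big].
\ee
Suppose $V\cup V'$ misses a cut on each side, and take the outermost missed cut on each side. Every factor then splits into a left, a middle and a right part. The middle part does not depend on $\theta$. The other two parts are the same for $P$ and $P'$. Exchange the middle portions of $V$ and $V'$ to obtain $\hat V,\hat V'$. This is an involution, and
\[
P_V(\theta)P'_{V'}(0)=P'_{\hat V}(\theta)P_{\hat V'}(0).
\]
All such pairs therefore cancel in \eqref{swap}.

In each remaining pair, $V$ or $V'$ has at least $K/2$ elements. The endpoints of a set $S$ leave fewer than $2|S|$ gaps between them, and a gap that touches two cuts has at least $l$ sites. So if $S$ covers $K/2$ cuts, then $|S|\ge K/4$ or $d_S\ge l$. By \eqref{pos} and \eqref{tree}, the corresponding factor has $p$-th moment at most $A^K(\ve^{K/8}+\theta^{\kappa_0/2})$. The other factor has $p$-th moment at most $A^K$.

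Put $\Phi=(R_IG_{I_1}G_{I_2}-R_{I_1}R_{I_2}G_I)/\Gamma^2$. There are at most $16^K$ pairs. Using \eqref{replace}, subadditivity of the square root and Cauchy--Schwarz, we get
\[
\E|\Phi|^{1/2}\le CA^K(\ve^{K/8}+\theta^{\kappa_0/2})^{1/(2p)}.
\]
The difference in \eqref{local} equals $\Phi\,\Gamma^2/(G_IG_{I_1}G_{I_2})$, and its modulus is at most $2$. By \eqref{H1} and Cauchy--Schwarz again,
\[
\|\rho_I-\rho_{I_1}\rho_{I_2}\|_1\le2\,\E|\rho_I-\rho_{I_1}\rho_{I_2}|^{1/4}\le CA^K(\ve^{K/48}+\theta^{\kappa_0/12}).
\]
Take $K=\lfloor\kappa_0\log(1/\theta)/(24\log A)\rfloor$ and require $A\ve^{1/48}\le1/2$. This proves \eqref{local}.

\subsection{Distribution of the legs}\label{sec:legs}

For short intervals we cut every bond, so that $c_S\le1$. Put
\[
\rho^0=\Big(\frac{1+2u\cos\theta}{1+2u}\Big)^n\in[0,e^{-x/4}].
\]
We have $\rho_I-\rho^0=(R_I/\Gamma-\rho^0)-\rho_I(G_I/\Gamma-1)$. For any fixed $\Lambda$, \eqref{pos} gives
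\be\label{short}
\|\rho_I-\rho^0\|_1\le2\big(e^{\ve(un)^2}-1\big)^{1/p}\le C_\Lambda\,\ve^{1/p}\,un\qquad\text{if }un\le\Lambda .
\ee

For long intervals we first need a rough bound. With $\delta=\kappa/3200$, we claim that
\be\label{rough}
\E\vev{h^{2j}}_I\le C_j\,\bar n^{\,j(1+2\delta)}\qquad(j\ge1).
\ee
Let $M_n(t)=\E\vev{e^{th}}_I$. It suffices to show $M_n(t_n)\le2$ for $t_n=c\,\bar n^{-1/2-\delta}$. Fix $K$ with $4(3/K)^{1+2\delta}\le1/(2K)$. For $\bar n\le K$, the bound follows from \eqref{poisson} if $c$ is small.

Otherwise cut $I$ into $K$ nearly equal blocks, so that $\bar n_j\le3\bar n/K$. We have $\vev{e^{th}}_I^2\le\vev{e^{2th}}_I=R_I(2it)/G_I$. Cauchy--Schwarz and \eqref{factor} give
\[
M_n(t)^2\le\E(\Gamma/G_I)\prod_jM_{n_j}(2t).
\]
The first factor is at most $2$ for small $\ve$, by \eqref{H1s}. Each $M_{n_j}-1$ is a series in $t^2$ with non-negative coefficients. By induction on the length, $M_{n_j}(2t_n)\le1+(2t_n/t_{n_j})^2\le1+1/(2K)$. Thus $M_n(t_n)\le2$, and \eqref{rough} follows.

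Now put $v(n)=\frac12\E\vev{h^2}_I$. By \eqref{rough},
\be\label{taylor}
\E\rho_I(\theta)=1-v(n)\theta^2+O(\theta^4\bar n^{2+4\delta}).
\ee
For large $\bar n$, apply \eqref{local} to the two halves of $I$ with $\theta=\bar n^{-1/2-\kappa/16}$. It gives
\[
|v(n)-v(n_1)-v(n_2)|\le C\big(\theta^{\kappa-2}+\theta^2\bar n^{2+4\delta}\big)\le C\bar n^{1-\kappa/16}.
\]
Halve each interval until its length is at most $\Lambda/u$. The accumulated error is at most $Cun\Lambda^{-\kappa/16}$. For $1\le un\le\Lambda$, \eqref{short} and \eqref{taylor} give
\[
|v(n)-un/(1+2u)|\le C_\Lambda(\ve^{1/p}\theta^{-2}+\theta^2)
\]
for every $\theta$. Choosing $\Lambda$ large, then $\theta$ small, and then $\ve$ small, we obtain
\be\label{clock}
un/2\le v(n)\le2un\qquad\text{if }un\ge1 .
\ee

This leads to a Gaussian approximation. For $un\ge1$ there is $\tau_n\in[un/2,2un]$ such that
\be\label{gauss}
\|\rho_I(\theta)-e^{-\tau_n\theta^2}\|_1\le C\bar n^{-\kappa/16}\qquad\text{if }\theta^2\le\bar n^{\kappa/32-1}.
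\ee
To see this we may assume that $\bar n$ is large. Halve $I$ repeatedly into $K\asymp\bar n^{\kappa/4}$ blocks $I_j$, and put $\tau_n=\sum_jv(|I_j|)$. If $\theta<\bar n^{-2/3}$, both terms in \eqref{gauss} are within $2\bar n^{-1/3}$ of $1$ in mean, by \eqref{clock}.

Otherwise \eqref{local} applies at every junction, and we replace $\rho_I$ by $\prod\rho_{I_j}$. Next we replace each $\rho_{I_j}$ by $\exp(-\theta^2\vev{h^2}_{I_j}/2)$. Finally we replace the sum of independent variables in the exponent by its mean. By \eqref{local} and \eqref{rough}, the three errors are at most constant multiples of
\[
K\theta^\kappa,\qquad K\theta^4(\bar n/K)^{2+4\delta},\qquad\sqrt K\,\theta^2(\bar n/K)^{1+2\delta}.
\]
Each is $O(\bar n^{-\kappa/16})$, which proves \eqref{gauss}.

We can now prove \eqref{H2} for $x\le x_0$. First,
\be\label{middle}
\E\rho_I^2\le\E|\rho_I|\le e^{-x/5}\qquad\text{if }x\le x_0,\text{ and either }x\ge1\text{ or }\theta\ge\pi/2 .
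\ee
Choose a large constant $\Lambda\ge x_0$. If $un>\Lambda$, then $\theta<1$, so $1\le x\le x_0$ and \eqref{middle} follows from \eqref{gauss}. If $un\le\Lambda$, then $un\le\Lambda x$, and it follows from \eqref{short} for small $\ve$.

It remains to treat $0<x<1$ with $\theta<\pi/2$. Let $j$ be the least positive integer with $j^2x\ge1$ or $j\theta\ge\pi/2$. Then $j^2x<4$ and $j\theta<\pi$, so \eqref{middle} applies at $j\theta$. The function $\E\rho_I^2$ is a characteristic function, and $1-\cos j\varphi\le j^2(1-\cos\varphi)$. Hence
\[
1-\E\rho_I(\theta)^2\ge j^{-2}\big(1-e^{-j^2x/5}\big)\ge x/8 .
\]
In all cases $\E\rho_I^2\le e^{-x/10}\le(1+x/16)^{-8/5}$. For $n=1$ we have $\rho_I=\rho^0$ and there are no cuts, so the induction starts. Thus \eqref{H1}, \eqref{H2} and all their consequences hold for every length.

\subsection{Free energy of the molten phase}\label{sec:free}

Let $g(n)=\E\log G_I$. Jensen's inequality, $\E(G_I/\Gamma)=1$ and \eqref{H1} give
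\[
-1\le g(n+n')-g(n)-g(n')\le0 .
\]
So $g$ differs from a linear function by at most $1$. Theorem \ref{th:molten} will follow once we show that $D=\log(G_I/Z_I)$ satisfies
\be\label{goal}
\E D=\tfrac32\log\bar n+O(1).
\ee
By \eqref{poisson} we may assume that $\bar n$ is large. From \eqref{pos}, \eqref{H1} and \eqref{mid} we get $\E e^{-D}\le C\bar n^{-3/2}$. This gives the lower bound.

For the upper bound, let $I_1,I_2$ be the halves of $I$ and put $a_I(k)=\int\rho_{I_1}\rho_{I_2}U_k\,d\nu$. By \eqref{factor}, $(k+1)a_I(k)$ is the law of $k$ when the arcs between the halves have weight $m$. Let $\tau=\tau_{n_1}+\tau_{n_2}$. Using \eqref{gauss} for $\theta^2\le\bar n^{\kappa/32-1}$ and \eqref{H2} beyond, we find
\[
\E\int|\rho_{I_1}\rho_{I_2}-e^{-\tau\theta^2}|\,d\nu\le C\bar n^{-3/2-\kappa/320}.
\]
On the other hand, for $k\le\sqrt{\bar n}$,
\[
\int e^{-\tau\theta^2}U_k\,d\nu=\frac{e^{-k^2/4\tau}-e^{-(k+2)^2/4\tau}}{2\sqrt{\pi\tau}}+O(e^{-\tau})\ge2c_1(k+1)\bar n^{-3/2}
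\]
with a constant $c_1>0$. Call $I$ {\it regular} if $a_I(k)\ge c_1\bar n^{-3/2}$ for all $k\le\sqrt{\bar n}$. Since $|U_k|\le k+1$, Markov's inequality gives
\be\label{regular}
\Prob(I\text{ is not regular})\le C\bar n^{-\kappa/320}.
\ee

For any set of cuts we can write
\[
D=\log(G_I/\Gamma)+\log(1/z_\emptyset)+\log(z_\emptyset\Gamma/Z_I).
\]
Let $Q=\sum_S(\ve m)^{|S|}\E z_S^p$. Let $\mathcal A$ be an event, determined by the blocks, on which $z_\emptyset\ge\zeta$. By \eqref{neg}, $\E[(z_\emptyset\Gamma/Z_I)^6;\mathcal A]\le Q\zeta^{-p}$. Together with $\E(G_I/\Gamma)=1$, this yields
\be\label{tail}
\big\|(D+\log\zeta)_+\,1_{\mathcal A}\big\|_2\le C+\log_+(Q\zeta^{-p}).
\ee
Take the midpoint cut, for which $z_\emptyset=a_I(0)$, and $\zeta=c_1\bar n^{-3/2}$. By \eqref{mid}, the regular event contributes at most $\frac32\log\bar n+C$ to $\E D$. By \eqref{regular} and Cauchy--Schwarz, its complement contributes $O(1)$ provided that
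\be\label{crude}
\|D\|_2\le C\bar n^{\kappa/640}=C\bar n^{5\delta}.
\ee

To prove \eqref{crude}, divide $I$ into $K=\lceil\bar n^{4\delta}\rceil$ nearly equal intervals $J_i$, and cut each of them in half. Put $b=\bar n/K$. For these cuts,
\be\label{islands}
z_\emptyset=\sum_{k_1,\dots,k_K}\prod_ia_{J_i}(k_i)\int\prod_iU_{k_i}\,d\nu ,
\ee
and all terms are non-negative. Let $\mathcal A$ be the event that at least half of the $J_i$ are regular and all $2K$ halves have $\vev{h^2}\le b\,\bar n^{4\delta}$. By independence, \eqref{regular} and \eqref{rough},
\[
\Prob(\mathcal A^c)\le2^K(Cb^{-\kappa/320})^{K/2}+C_jK\bar n^{-2\delta j}\le C\bar n^{-2}
\]
for a large fixed $j$.

Given $k$, the mean of $h^2$ is $k(k+2)/3$. So on $\mathcal A$, Markov's inequality provides for each $i$ some $k_i\le4\sqrt b\,\bar n^{2\delta}$ with $a_{J_i}(k_i)\ge\bar n^{-2}$. For the regular intervals take instead $k_i=\lfloor\sqrt b/2\rfloor$, lowering one of them by $1$ if needed to make $\sum k_i$ even. These values also have $a_{J_i}(k_i)\ge\bar n^{-2}$. Their sum is at least $c\sqrt b\,\bar n^{4\delta}$, so no $k_i$ exceeds the sum of the others.

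An island diagram with these sizes therefore exists, and \eqref{islands} gives $z_\emptyset\ge\bar n^{-2K}$ on $\mathcal A$. Also $Q\le4^K$ by \eqref{tree}. Now \eqref{tail} gives $\|D1_{\mathcal A}\|_2\le CK\log\bar n$, while $D\le2un$ on $\mathcal A^c$. This proves \eqref{crude}, hence \eqref{goal} and Theorem \ref{th:molten}.

\subsection{Chains of strong stems}

We turn to Theorem \ref{th:glass}. Take an integer $\xi\ge1$, a number $t>1$, and $\omega\in(0,1)$ with $\omega\le\omega':=1-\Prob(W<t)^{\xi^2}$. We show that
\be\label{chain}
\liminf_{N\to\infty}\frac{\Delta_N}{\log N}\ge\frac{2(\log t-2\xi f)}{\log(1/\omega)} .
\ee

Fix a small $\gamma>0$. Put $r=\lfloor(2-\gamma)\log N/\log(1/\omega)\rfloor$ and $H=r\xi$. Consider a chain of $M+2H$ sites, with $2N<M\le4N$. A {\it slot} is a pair of intervals $(i,i+H]$ and $(j,j+H]$, with $0\le i<N$, that has $n$ sites between them and $n'=M-n$ sites outside. We require $N<n,n'\le2N$. The slot has $r$ {\it boxes}. The $s$-th box consists of the $\xi^2$ arcs from the $s$-th group of $\xi$ sites of the left interval to the $s$-th group of the right interval, both counted from the outside.

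A slot is {\it strong} if each box contains an arc of weight at least $t$. This has probability $\omega'^r$. Let $Z_{\rm in}$ and $Z_{\rm out}$ be the partition functions of the $n$ inner and the $n'$ outer sites. Let $Z^0$ be that of the whole chain with the arcs of the boxes forbidden. The slot is {\it cheap} if $t^rZ_{\rm in}Z_{\rm out}>2Z^0$. This event is independent of its being strong.

If a slot is both strong and cheap, the full partition function exceeds $2Z^0$. A Gibbs structure then uses an arc of its boxes with probability greater than $1/2$. Two slots whose four intervals are disjoint and interlaced cannot both have this property, because their arcs cross.

Tile the $(i,j)$ plane by square cells of side $N/L$, with $L$ large and fixed. The slots lie in $O(L^2)$ cells. For large $N$, slots in two cells that differ by the shift $(s,s)$, with $2\le s\le L/2$, are interlaced. So only $O(L)$ cells contain a strong cheap slot.

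The number of strong slots in a cell has mean at most $\beta=(N/L+1)^2\omega'^r$, and $\beta\gg H^2$. Each slot shares arcs with at most $4H^2$ slots, so the second moment is at most $2\beta^2$. By Cauchy--Schwarz, the expected number of strong cheap slots is $O(L^{3/2}\beta)$. Dividing by $\omega'^r$, we get $\sum_{\rm slots}\Prob(\text{cheap})=O(L^{-1/2}N^2)$. Since $L$ is arbitrary, this sum is $o(N^2)$, uniformly in $M$.

We always have $Z^0\ge Z_{\rm in}Z_{\rm out}$. Thus each slot gives
\[
F(M+2H)-F(n)-F(n')\ge(r\log t-\log2)\,\Prob(\text{not cheap}).
\]
Average over $i$, $n$ and $n'$. The right side becomes $r\log t-o(\log N)$. The weight of $M=n+n'$ in the average changes by at most $2H/N^2$ under a shift by $2H$, and $F(M)=fM+o(N)$. Summation by parts then shows that the average of $F(M+2H)-F(M)$ is $2Hf+o(H)$. Hence
\[
\Delta_N\ge r(\log t-2\xi f)-o(\log N),
\]
and \eqref{chain} follows as $\gamma\to0$.

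Now fix $q'\in(q,4/3)$ and put $m_a=\E W^a$. If $\E W^q=\infty$, then $\Prob(W\ge t)\ge t^{-q'}$ for arbitrarily large $t$. Since $f<\infty$, \eqref{chain} with $\xi=1$ gives the lower bound $2/q'>3/2$.

If $m_a\le1$, take $\xi=\lceil m_a^{-1/2}\rceil$, so that $2\xi f\le8/a$ by \eqref{fbound}. Choose $t_0>1$ such that
\[
\frac{2(\log t-8/a)}{q'\log t+\log2}>\frac32\qquad\text{for all }t\ge t_0 .
\]
If $\Prob(W\ge t)<m_at^{-q'}$ for all $t\ge t_0$, integration of the tail gives $\E W^q\le m_a[t_0^{q-a}+q/(q'-q)]$. Let $y_1$ exceed this bracket. Then some $t\ge t_0$ has $\Prob(W\ge t)\ge m_at^{-q'}$, and \eqref{chain} applies with $\omega=t^{-q'}/2$. This proves Theorem \ref{th:glass}.

%===================
\section{Application}\label{sec:app}
%===================

In \cite{CRU}, stems are produced by stacking base pairs on the arcs of a diagram. We do the same with a random factor for each additional pair,
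\be\label{stem}
W=e^\mu V,\qquad V=1+w_1+w_1w_2+w_1w_2w_3+\cdots .
\ee
Here $w_i$ is the Boltzmann factor of the stacking energy if the next two bases can pair, and zero otherwise. The $w_i$ are independent copies of a bounded variable $w\ge0$ with $\Prob(w=0)>0$, drawn afresh for each arc.

If $\E w^{4/3}<1$, then $\|w\|_q<1$ for some $q>4/3$, and $\|V\|_q\le1/(1-\|w\|_q)$. Hence $\E W^q/\E W\le e^{(q-1)\mu}\E V^q$, which tends to zero as $\mu\to-\infty$. If $\E w^{4/3}>1$, then $\E w^q>1$ for some $1<q<4/3$, and $\E V^q\ge\sup_j(\E w^q)^j=\infty$. Also $\E V^a\le\sum_j(\E w^a)^j<\infty$ for small $a$. The two theorems give
\be\label{criterion}
\begin{aligned}
\E w^{4/3}<1&:\quad\text{molten for all sufficiently negative }\mu,\\
\E w^{4/3}>1&:\quad\text{glassy for every }\mu .
\end{aligned}
\ee

The stem statistics are governed by a different average. Suppose $\E w<1$, and let $\mu\to-\infty$. Then $\E W^p/m\to0$ for some $p\in(1,2]$, and the proof of \eqref{pos} applies with this $p$. Fix $\Lambda$ and let $n=\lfloor\Lambda/u\rfloor$. Every coefficient of $Z_n$ in the $\eta_e$ is at most $\E Z_n$, so $Z_n/\E Z_n\to1$ in probability. Moreover $\E Z_n\to\int e^{2\Lambda\cos\theta}d\nu$, $Z_n\ge1$ and $f\ge F(n)/n$. Letting $\Lambda\to\infty$ afterwards and using \eqref{fbound}, we get $f\sim2\sqrt{\E W}$.

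With an extra fugacity $z$ near $1$ for each base pair, this reads
\be
f\sim2\Big(\frac{e^\mu z}{1-z\,\E w}\Big)^{1/2}.
\ee
The free energy is convex in $(\mu,\log z)$, so its one-sided derivatives have the corresponding asymptotics. Their ratio is the mean stem length, which tends to $\ell_{\rm s}=1/(1-\E w)$. This is the value in the homogeneous ensemble with factor $\E w$. In the range $\E w<1<\E w^{4/3}$, averaging thus gives the correct limiting stem length although the chain is glassy.

For example, let two bases be able to pair with probability $s\in(0,1)$, with stacking energy $\epsilon>0$ at temperature $T$. Then $w=e^{\epsilon/T}$ with probability $s$. The boundary in \eqref{criterion} is at
\be\label{critical}
T_*=\frac{4\epsilon}{3\log(1/s)},\qquad\text{equivalently}\qquad\ell_{\rm s}=\frac1{1-s^{1/4}} ,
\ee
with longer stems on the glassy side. For $s=1/4$, $T_*$ is the lower bound of \cite{BH1} with the bulk free energy set to zero. That bound is therefore attained in our model as $\mu\to-\infty$.

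The critical stem length is $3.41$ for Watson--Crick pairs ($s=1/4$), and $4.60$ if GU pairs are included ($s=3/8$). The typical length of about $4$ reported in \cite{CRU} lies between these values. The comparison is only indicative, since natural sequences are not random and \eqref{critical} is a limit.

Hui and Tang \cite{HT} take exponentially distributed stem energies $Y$ of mean one. With a fugacity, their weight is $W=e^{\mu+Y/T}$, and $\E W^q$ is finite exactly for $q<T$. The model is therefore glassy for every $\mu$ when $T<4/3$. Given $T_1>4/3$, it is molten for all $T\ge T_1$ once $\mu$ is sufficiently negative. Their numerical estimate $T_g\simeq1.7$ at $\mu=0$ is consistent with this.

Finally, consider the Gaussian model of \cite{BH1,LW}, where $\log W$ is normal with mean $\mu<0$ and variance $b|\mu|$. Here
\be
\frac{\E W^q}{\E W^a}=\exp\Big[|\mu|(q-a)\Big(\frac{b(q+a)}2-1\Big)\Big].
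\ee
Fix $b$ and let $\mu\to-\infty$. For $b<6/7$, Theorem \ref{th:molten} applies with $q$ slightly above $4/3$. For $6/7<b\le2$, Theorem \ref{th:glass} applies with $a=1$ and $q$ slightly below $4/3$. For $b>2$ it applies with $a=1/b$ and $q=1$. The limiting transition point is thus
\be
b_*=6/7 .
\ee
The two replicas of \cite{BH1} lock when $\E W^2/\E W$ is of order one, that is at $b=2/3$. The molten phase persists beyond that point, through the whole range $2/3<b<6/7$.

%===================
\section{Possible extensions}\label{sec:pe}
%===================

At a fixed fugacity our two conditions leave an undecided window, and we have not treated the marginal case $\E w^{4/3}=1$. In the glassy phase we prove only a lower bound on $\Delta_N$. The growth as $\log^2N$ proposed in \cite{HT} remains open.

The proof also uses that different arcs have independent weights and that a stem occupies two sites. Both assumptions fail for a four-letter sequence described base by base. We expect the exponent $4/3$ to persist there. A proof would need legs that carry the word they expose, and a substitute for \eqref{pos} based on cancellations within the blocks.

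%===================
\section{Conclusion}\label{sec:con}
%===================

For independent stem weights, the moment of order $4/3$ marks the boundary between the molten and the glassy pinching free energy. The Chebyshev integral supplies a random normalization that is nearly multiplicative, and this lets us control the molten phase at every moment exponent above $4/3$. In the limit of small stem fugacity the criterion gives the transition point exactly for stacked, exponential and Gaussian energies.

\end{document}
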